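\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6in,8.6in}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tr}{tr}

\title{Sliding Along Stable Density Ridges: Collapse of Constant-Step Subspace Constrained Mean Shift to the Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Subspace Constrained Mean Shift (SCMS) algorithm extracts density ridges from a kernel estimate with bandwidth $h$, using a step size of order $h^2$. Qiao (2026) proved that a constant step size finds the stable ridge in $O(\log n)$ iterations when $nh^{d+8}/\log n\to\infty$. We show how far the step size can be decoupled from the bandwidth. For a range of bandwidths at which the SCMS vector field is still uniformly consistent, the constant-step algorithm is a mode seeker. On a single sample, with no injected randomness, its iterates reach the ridge and then slide along it. After time is rescaled by $nh^{d+4}$, they converge to an explicit ascent flow on the ridge. This holds for every ridge-regular density, in every dimension and codimension, and for Gaussian as well as compactly supported kernels. For ridge curves, the original algorithm does not slide on the same data. With $h\asymp n^{-1/(d+s)}$, the collapse occurs for $4<s<s_q$, where $s_q$ increases to $6$ with the codimension $q$. In every dimension, $s=6$ is the exact threshold for the cost of convergence: a constant step needs $O(\log n)$ iterations when $s>6$, whereas every admissible step size needs polynomially many when $4<s<6$.
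\end{abstract}

\section{Introduction}

A density ridge is a curve or surface on which a probability density is maximal in the transverse directions. Ridges describe the filaments and sheets that connect the modes of a distribution \cite{genovese}, and they are usually computed with the Subspace Constrained Mean Shift (SCMS) algorithm of Ozertem and Erdogmus \cite{ozertem}. The algorithm differs from a mode seeker only through a projection, which is meant to prevent motion along the ridge. In this paper, we show that a consistent estimate of this projection is not enough to prevent that motion, and we compute the motion that results.

\subsection{The Generalized SCMS Algorithm and Its Bandwidth Condition}

Let $X_1,\dots,X_n$ be independent with density $f$ on $\R^d$, and let
\[
\wh f(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big).
\]
We treat density and log-density ridges together, writing $(p,\wh p)$ for either $(f,\wh f)$ or $(\log f,\log\wh f)$. Fix a ridge dimension $1\le k<d$, and let $q=d-k$. Put $g=\nabla p$ and $H=\nabla^2p$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $H$, with orthonormal eigenvectors $v_1,\dots,v_d$. Let $\Pi$ be the orthogonal projection onto the trailing eigenspace $E_\perp=\mathrm{span}(v_{k+1},\dots,v_d)$, and put $\xi=\Pi g$ and $J=\nabla\xi$. Hats denote the same objects for $\wh p$. The generalized SCMS algorithm with step size $\alpha$ is
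\begin{equation}\label{eq:scms}
\wh x_{m+1}=\wh x_m+\alpha\,\wh\xi(\wh x_m),\qquad \wh x_0=x_0 .
\end{equation}
The original algorithm with the Gaussian kernel is the case $p=\log f$, $\alpha=h^2$.

Ghassabeh, Linder and Takahara \cite{ghassabeh} proved that the estimated density increases along SCMS iterates, and Zhang and Chen \cite{zhang} studied linear convergence under conditions on third derivatives. Qiao and Polonik \cite{qiaopolonik} showed that SCMS can miss part of the classical ridge. Qiao \cite{qiao} then identified its target as the \emph{stable ridge}, the set of zeros of $\xi$ at which $J$ has $q$ eigenvalues with negative real part. That paper also proves that \eqref{eq:scms} converges at a linear rate independent of $n$ when $\alpha$ is a small constant. It recommends this choice over $\alpha\asymp h^2$, for which its bound on the number of iterations is polynomial in $n$.

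The sample results of \cite{qiao} assume $nh^{d+8}/\log n\to\infty$. However, $\wh\xi$ involves only two derivatives of $\wh f$, so it is uniformly consistent as soon as $nh^{d+4}/\log n\to\infty$. The difference is relevant in practice. Standard bandwidth selectors for densities give $h\asymp n^{-1/(d+4)}$ \cite{silverman}, and a rule of this order has been used with SCMS \cite{chen}. We therefore ask: \emph{can the step size be decoupled from the bandwidth whenever the vector field is consistent?}

\subsection{The Drift: From Hessian Noise to Mode Seeking}

The answer is no. It is expressed through three quantities,
\begin{equation}\label{eq:scales}
\sigma=(nh^{d+4})^{-1/2},\qquad \Lambda=\frac{\alpha\sigma}h,\qquad \delta=\alpha\sigma^2 .
\end{equation}
The error in the estimated Hessian has size $\sigma$ and decorrelates over distances of order $h$. Near the ridge, it tilts the projection by an angle of order $\sigma$, so that some of the gradient leaks through and produces a step of length about $\alpha\sigma$. If $\Lambda$ is large, this step lands among new data points, where the tilt is independent of the previous one. The transverse displacements average out. Each step, however, also advances uphill by about $\delta$, whatever the sign of the tilt. After $1/\delta$ steps these advances add up to a distance of order one.

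Our main result, Theorem~\ref{thm:slide}, makes this precise: $\wh x_{\lfloor t/\delta\rfloor}$ converges to the solution of an explicit differential equation on the stable ridge, whose only equilibria are critical points of $f$. For $h\asymp n^{-1/(d+s)}$, where \cite{qiao} covers $s>8$, our results give the following picture.
\begin{center}
\begin{tabular}{lll}
\hline
$s>6$ & a constant step converges in $O(\log n)$ iterations & Theorem~\ref{thm:cost}(b)\\
$4<s<6$ & every step size needs polynomially many iterations & Theorem~\ref{thm:cost}(a)\\
$4<s<s_q$ & a constant step returns a mode & Corollary~\ref{cor:collapse}\\
$s>4$, $k=1$ & the original algorithm does not slide & Theorem~\ref{thm:small}\\
\hline
\end{tabular}
\end{center}
Here $s_1=14/3$, and $s_q=6-6/(q+4)$ for $q\ge2$.

Both parts of the mechanism have precedents in optimization. Kong and Tao \cite{kong} showed that deterministic gradient descent on a two-scale objective resembles a noisy iteration when the step does not resolve the small scale. Their comparison concerns invariant distributions. We must instead follow one trajectory from a prescribed point for a growing number of steps, and we use the randomness of the sample to do so. Slow drift along a manifold of equilibria is known for dynamics with external noise \cite{katzenberger,li,shalova}. Here there is no external noise. The drift comes from the error in an estimated projection, and it always increases the density.

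\medskip
\noindent\textbf{Paper Organization.} Section~\ref{sec:assumptions} gives the assumptions, and Section~\ref{sec:geometry} defines the drift. Section~\ref{sec:resampled} analyzes a version of SCMS that draws new data at each step and compares it with \eqref{eq:scms}. Section~\ref{sec:collapse} states the collapse theorem. Section~\ref{sec:cost} treats the number of iterations and the original algorithm. Appendix~\ref{app:example} gives an explicit example, and Appendix~\ref{app:proofs} contains the proofs.

\section{Assumptions and Notation}\label{sec:assumptions}

Let $\cD\subset\R^d$ be compact.
\begin{description}
\item[Assumption (A1).] The density $f$ is $C^4$, its derivatives of orders $0$ to $4$ are bounded, and $f>0$ on $\cD$.
\item[Assumption (A2).] There are $\eta,\gamma>0$ such that, for all $x\in\cD$,
\[
\lambda_k(x)-\lambda_{k+1}(x)\ge\eta,\qquad u^\top J(x)u\le-\gamma\|u\|^2\quad\text{for }u\in E_\perp(x).
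\]
The set $\cR=\{x\in\cD:\xi(x)=0\}$ is nonempty and lies in the interior of $\cD$.
\item[Assumption (B1).] The kernel $K$ is the standard Gaussian density, or a radially symmetric $C^4$ density with compact support.
\item[Assumption (B2).] The sequences $h=h_n$ and $\alpha=\alpha_n\in(0,\alpha_0]$ are deterministic, with $h\to0$, $\sigma\to0$ and $\alpha\to\alpha_*\in[0,\alpha_0]$.
\end{description}
These assumptions are in force throughout. Every member of the ridge-regular class of \cite[Definition 1]{qiao} with a nonempty ridge satisfies (A2), and $\cR$ is then its stable ridge in $\cD$. The upper bound $\alpha_0$ is a small constant depending only on $p$, $k$ and $\cD$. In particular, we take $\alpha_0\le1$, $\alpha_0\sup_\cD\|H\|\le1/2$ and $\alpha_0\sup_\cD\|J\|^2\le\gamma$, so that
\begin{equation}\label{eq:contract}
\|(I+\alpha J)u\|^2\le(1-\alpha\gamma)\|u\|^2\qquad\text{for }u\in E_\perp .
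\end{equation}

\noindent\textbf{Notation.} An event holds \emph{with high probability} if its probability tends to one. Statements about $\wh x_m$ include the assertion that the iterates concerned are well defined with high probability. The letters $c,C$ denote positive constants that do not depend on $n$ or $m$, and $n$ is always large. We write $B_r(x)$ for a closed ball and $\langle\cdot,\cdot\rangle$, $\|\cdot\|_F$ for the Frobenius product and norm. Let $\bar d=d(d+1)/2$. For a symmetric matrix $A$, let $\cP(A)$ be the projection onto its trailing eigenspace. The map $\cP$ is smooth where the $k$th eigengap is positive.

\section{Geometry of the Drift on the Stable Ridge}\label{sec:geometry}

At $z\in\cR$, differentiating $\xi=\Pi\xi$ shows that $J(z)$ maps into $E_\perp(z)$. By (A2), it is invertible on that space. Hence, as in \cite[Lemma 1]{qiao}, $\cR$ is a compact $C^2$ manifold of dimension $k$, with $T_z\cR=\ker J(z)$ and $\R^d=T_z\cR\oplus E_\perp(z)$. For small $r_0$, each point of the tube
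\[
\cT=\{z+y:\ z\in\cR,\ y\in E_\perp(z),\ \|y\|<r_0\}
\]
has a unique such representation, and the closure of $\cT$ lies in the interior of $\cD$. The map $\pi(z+y)=z$ is $C^2$ with bounded derivatives, and $Q(z)=\nabla\pi(z)$ is the projection onto $T_z\cR$ along $E_\perp(z)$. We fix a starting point $x_0$ in
\[
\cU=\{z+y:\ z\in\cR,\ y\in E_\perp(z),\ \|y\|<c_0\|g(z)\|\},
\]
where $c_0>0$ is small and depends only on $p$, $k$ and $\cD$. This is an open neighborhood of the noncritical part of the ridge.

Let $c_K=\int(\partial_1\partial_2K)^2>0$. Put $\nu=c_Kf$ if $p=f$, and $\nu=c_K/f$ if $p=\log f$. At each point of $\cR$, define
\begin{equation}\label{eq:b0}
b_0=\nu\,Q\sum_{j\le k<i}\frac{v_j^\top g}{(\lambda_j-\lambda_i)^2}\,v_j,
\qquad
\Gamma=\nu\sum_{j\le k<i}\frac{(v_j^\top g)^2}{(\lambda_j-\lambda_i)^2}\,v_iv_i^\top .
\end{equation}
Let $\cB$ be the linear map on symmetric matrices determined by $\cB(yy^\top)=Q(\nabla_y\Pi)Jy$. For $\alpha>0$, the \emph{drift} is the tangent vector field
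\begin{equation}\label{eq:b}
b_\alpha=b_0+\cB(S_\alpha),\qquad S_\alpha=\alpha^2\sum_{l\ge0}(I+\alpha J)^l\,\Gamma\,(I+\alpha J^\top)^l ,
\end{equation}
and we set $S_0=0$. The term $b_0$ is the mean effect of the tilt. The second term has size $O(\alpha)$. It arises because the iterates fluctuate across the ridge with covariance $\sigma^2S_\alpha$, and so feel the rotation of $E_\perp$.

\begin{proposition}\label{prop:drift}
The field $b_\alpha(z)$ is $C^1$ in $(\alpha,z)\in[0,\alpha_0]\times\cR$, and the following hold.
\begin{enumerate}
\item[(a)] $\|b_\alpha\|\le C\|g\|$ and $g^\top b_\alpha\ge\frac12\tr\Gamma\ge c\|g\|^2$.
\item[(b)] If the critical points of $p$ in $\cR$ are nondegenerate, every nonconstant solution of $\dot z=b_\alpha(z)$ converges to one of them. The limit is a mode (a strict local maximum of $f$) for almost every initial point in $\cR$, and for every noncritical initial point when $k=1$.
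\end{enumerate}
\end{proposition}

Let $z_*$ be the ridge point that the population algorithm assigns to $x_0$. It is the limit of the iteration $x\mapsto x+\alpha_*\xi(x)$ if $\alpha_*>0$, and the limit of the flow of $\xi$ if $\alpha_*=0$. In the notation of \cite{qiao}, it is $\Phi_{\alpha_*}(x_0)$ or $\Phi(x_0)$. The next lemma is deterministic. It shows that any slightly perturbed iteration first arrives at $z_*$ and then remains near the ridge.

\begin{lemma}\label{lem:tube}
Let $0<\epsilon=\epsilon_n\to0$ and $x_{m+1}=x_m+\alpha U_m$. Suppose that whenever $x_m\in\cT$ there is a matrix $\Pi_m$ with
\[
\Pi_mU_m=U_m,\qquad\|\Pi_m-\Pi(x_m)\|+\|U_m-\xi(x_m)\|\le\epsilon .
\]
Put $z_m=\pi(x_m)$, $y_m=x_m-z_m$ and $m_0=\lceil\alpha^{-1}\log^2(1/\epsilon)\rceil$. Uniformly over such sequences:
\begin{enumerate}
\item[(a)] All segments $[x_m,x_{m+1}]$ lie in $\cT$, and
\begin{equation}\label{eq:dz}
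z_{m+1}-z_m=\alpha\{Q(z_m)+O(\|y_m\|+\epsilon)\}\{\Pi_m-\Pi(z_m)\}U_m .
\end{equation}
\item[(b)] $\|y_m\|\le e^{-\alpha\gamma m/4}\|y_0\|+C\epsilon$. In particular, $\|y_m\|\le C\epsilon$ for $m\ge m_0$.
\item[(c)] $x_{m_0}\to z_*$ and $g(z_*)\ne0$. Moreover, $\|g(x_m)-\xi(x_m)\|\ge\|g(z_0)\|/2$ for $m\le m_0$.
\end{enumerate}
\end{lemma}

From now on, $z(t)$ denotes the solution of
\begin{equation}\label{eq:ode}
\dot z=b_{\alpha_*}(z),\qquad z(0)=z_* .
\end{equation}
By Proposition~\ref{prop:drift} and uniqueness of solutions, $g(z(t))\neq0$ for every finite $t$, and $f(z(t))$ is strictly increasing.

\section{The Resampled Algorithm}\label{sec:resampled}

In this section we assume that
\begin{equation}\label{eq:standing}
\alpha\ge\sigma^A\quad\text{and}\quad\sigma\ge n^{\beta}h\qquad\text{for some }A,\beta>0 .
\end{equation}
Fix $T>0$, and put
\[
N=\lfloor T/\delta\rfloor+1,\qquad\ell=\log n,\qquad R=\log^2(1/\sigma).
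\]
Then $N\le n^C$, $R\le\ell^2$ and $Ne^{-R}\to0$. Also, $\sigma R^C\to0$ and $h\ell^C\to0$ for every $C$.

Let $K_n(u)=K(u)\chi(u/\ell)$, where $\chi$ is a smooth radial cutoff equal to one on $B_{1/2}(0)$ and zero outside $B_1(0)$. If $K$ has compact support, then $K_n=K$. Given a finite point set $\mathcal N$, define, for multi-indices $|a|\le2$,
\[
\wt f(x)=\frac1{nh^d}\sum_{X\in\mathcal N}K_n\Big(\frac{x-X}h\Big),\qquad
W_a(x)=\frac{h^{|a|-2}}\sigma\,D^a\Big(\wt f(x)-\int K_n(u)f(x-hu)\,du\Big).
\]
Let $\wt p$ be $\wt f$ or $\log\wt f$, according to the choice of $p$. A step from $x_m$ is \emph{good} if $|W_a(x_m)|\le R$ for all $|a|\le2$. For a good step, put
\[
\wt g_m=\nabla\wt p(x_m),\qquad\Pi_m=\cP(\nabla^2\wt p(x_m)),\qquad Z_m=\big(W_{e_i+e_j}(x_m)\big)_{i,j},
\]
with $Z_m$ divided by $f(x_m)$ when $p=\log f$. For any other step, put $\wt g_m=g(x_m)$, $\Pi_m=\Pi(x_m)$ and $Z_m=0$. In both cases,
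\begin{equation}\label{eq:chain}
x_{m+1}=x_m+\alpha U_m,\qquad U_m=\Pi_m\wt g_m .
\end{equation}
The \emph{resampled chain} follows \eqref{eq:chain}, taking for $\mathcal N$ a new independent Poisson process of intensity $nf$ at every step. We write $\PP_m,\E_m$ for conditioning on the steps that produce $x_1,\dots,x_m$.

We first describe a single step. The key property is (c): the step is spread over $q$ dimensions, down to the scale of the bandwidth.

\begin{lemma}\label{lem:step}
The following hold uniformly for $x_m\in\cT$.
\begin{enumerate}
\item[(a)] Step $m$ is good with conditional probability at least $1-Ce^{-R}$. In all cases $\|Z_m\|\le CR$,
\[
\wt g_m=g(x_m)+O(h\sigma R),\qquad\Pi_m=\cP(H(x_m)+\sigma Z_m)+O(h\sigma R).
\]
\item[(b)] $\E_mZ_m=O(e^{-R/2})$, and for symmetric $\Theta$,
\[
\E_m\langle\Theta,Z_m\rangle^2=(\nu(x_m)+o(1))\big((\tr\Theta)^2+2\|\Theta\|_F^2\big).
\]
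\item[(c)] For each $c_1>0$ there is $C$ such that, if $\|g(x_m)-\xi(x_m)\|\ge c_1$, then for all $w\in\R^d$ and $r\ge h$,
\[
\PP_m\big(\text{step $m$ is good and }\|U_m-w\|\le r\big)\le CR^{\bar d}(r/\sigma)^q .
\]
\end{enumerate}
\end{lemma}

By (a), Lemma~\ref{lem:tube} applies to the chain with $\epsilon=C\sigma R$. The corresponding $m_0$ satisfies $m_0\delta\to0$. Averaging over the transverse fluctuations now gives the drift.

\begin{lemma}\label{lem:average}
For the resampled chain, $\max_{m_0\le m\le N}\|x_m-z(m\delta)\|\to0$ in probability.
\end{lemma}

Call a path \emph{separated} if any two of its points are more than $2\ell h$ apart. Along a separated path, the kernel windows are disjoint.

\begin{lemma}\label{lem:separate}
For $M\le N$, the probability that the resampled path $(x_0,\dots,x_M)$ is not separated is at most
\[
\ell^C\,M\min(M,\,1+h/\delta)\,\Lambda^{-q}+o(1).
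\]
\end{lemma}

The last lemma removes the resampling. For the Gaussian kernel, smallness of the tails does not suffice, because the iteration can amplify an error by a factor of order $\Lambda$ at each step. We instead move the sample points slightly, so that the Gaussian run reproduces the truncated run exactly.

\begin{lemma}\label{lem:transfer}
Let $M\le N$, and let $\mathcal A_n$ be Borel sets of paths. If the resampled path $(x_0,\dots,x_M)$ is separated and belongs to $\mathcal A_n$ with high probability, then the path $(\wh x_0,\dots,\wh x_M)$ of \eqref{eq:scms} belongs to $\mathcal A_n$ with high probability.
\end{lemma}

\section{Collapse of the Generalized SCMS Algorithm}\label{sec:collapse}

We return to algorithm \eqref{eq:scms}, run on one sample of size $n$.

\begin{theorem}\label{thm:slide}
Suppose (A1)--(A2) and (B1)--(B2) hold, and let $x_0\in\cU$. With the notation \eqref{eq:scales}, assume that for some $A,\beta>0$,
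\begin{equation}\label{eq:large}
\alpha\ge\sigma^A,\qquad\Lambda^q\ge\frac{n^\beta}\delta\Big(1+\frac h\delta\Big).
\end{equation}
Let $z(t)$ solve \eqref{eq:ode}. Then for all $0<t_0<T$,
\begin{equation}\label{eq:limit}
\sup_{t_0\le t\le T}\big\|\wh x_{\lfloor t\,nh^{d+4}/\alpha\rfloor}-z(t)\big\|\to0\quad\text{in probability}.
\end{equation}
Moreover, with high probability, $\|\wh\xi(\wh x_m)\|>h$ for all $m\le Tnh^{d+4}/\alpha$.
\end{theorem}

The second assertion says that a stopping rule with tolerance at most $h$ does not interrupt the slide. Once near a mode, the iterates cannot leave.

\begin{corollary}\label{cor:collapse}
In addition, assume that $nh^{d+4}/\log n\to\infty$ and that $z(t)$ converges to a mode $z_\infty$, as in Proposition~\ref{prop:drift}(b). For every $\rho>0$ there is $T$ such that, with high probability,
\[
\sup_{m\ge Tnh^{d+4}/\alpha}\|\wh x_m-z_\infty\|\le\rho .
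\]
With high probability, for every tolerance $\tau\in(0,h]$, the rule $\|\wh\xi(\wh x_m)\|\le\tau$ stops the algorithm, and it does so within distance $\rho$ of $z_\infty$.
\end{corollary}

Thus any fixed finite set of such starting points, however finely it covers the ridge, returns only modes in the limit. In Appendix~\ref{app:example}, a whole $k$-dimensional sphere collapses to one point.

\begin{remark}[Range of bandwidths]
Let $\alpha$ be constant and $h\asymp n^{-1/(d+s)}$ with $s>4$. Then $\sigma\asymp h^u$ with $u=(s-4)/2$. Condition \eqref{eq:large} reads $q(1-u)>\max(2u,4u-1)$, that is,
\[
s<s_q=6-\max\Big(\frac4{q+2},\frac6{q+4}\Big).
\]
For a filament in $\R^3$ the range is $4<s<5$. Every $s\in(4,6)$ is covered when the codimension is large enough.
\end{remark}

\begin{remark}[Bandwidths of the usual order]
Theorem~\ref{thm:slide} allows $\sigma\to0$ arbitrarily slowly. A diagonal argument therefore gives the following for constant $\alpha$ and $h=Bn^{-1/(d+4)}$. For each $\rho>0$, the probability that the supremum in \eqref{eq:limit} exceeds $\rho$ has an upper limit, as $n\to\infty$, which tends to zero as $B\to\infty$. At these bandwidths the slide to $z(t)$ takes about $tB^{d+4}/\alpha$ iterations, a number that does not grow with $n$.
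\end{remark}

\section{Computational Complexity and the Original SCMS Algorithm}\label{sec:cost}

Even where we cannot follow the slide to a mode, we can follow it long enough to bound the running time from below. Fix $\beta>0$, and let
\[
m^*=\inf\{m:\ \|\wh\xi(\wh x_m)\|\le n^{-\beta}\sigma\}.
\]
This is the number of iterations needed to bring the residual below the noise level by a small power of $n$.

\begin{theorem}\label{thm:cost}
Suppose (A1)--(A2) and (B1) hold. Let $h\asymp n^{-1/(d+s)}$ and $x_0\in\cU\setminus\cR$.
\begin{enumerate}
\item[(a)] If $4<s<6$, there is $c=c(d,s,\beta)>0$ such that, for every deterministic sequence $\alpha_n\in(0,\alpha_0]$, we have $m^*\ge n^c$ with high probability.
\item[(b)] If $s>6$ and $\alpha\in(0,\alpha_0]$ is constant, then $m^*\le C\log n$ with high probability.
\end{enumerate}
\end{theorem}

So the logarithmic convergence time of \cite{qiao} extends from $s>8$ to $s>6$, and the exponent $6$ cannot be lowered for any $d$ and $k$. Part (b) is the contraction argument of \cite[Lemma 4]{qiao} with one derivative fewer.

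The slide is caused by the size of the step. For ridge curves, a sufficiently small step prevents it for all time, even though $\wh J$ need not be consistent.

\begin{theorem}\label{thm:small}
Suppose (A1)--(A2) and (B1)--(B2) hold, with $k=1$ and $x_0\in\cU$. If $\sigma^2\log n\to0$ and $\Lambda^2\log n\to0$, then
\[
\sup_{m\ge\alpha^{-1}\log^2n}\|\wh x_m-z_*\|\to0\quad\text{in probability}.
\]
In particular, this holds for the original Gaussian SCMS algorithm whenever $h\to0$ and $nh^{d+4}/\log n\to\infty$.
\end{theorem}

\begin{remark}[The critical step size]
Let $k=1$, $h\asymp n^{-1/(d+s)}$ with $4<s<6$, and $\alpha_c=(nh^{d+6})^{1/2}$, so that $\Lambda=\alpha/\alpha_c$. There is no slide if $\alpha=o(\alpha_c/\sqrt{\log n})$. Conversely, \eqref{eq:large} holds if $\alpha_ch^{-3/d}\le\alpha\le\alpha_0$. Indeed, $\delta=\Lambda h\sigma$ then gives
\[
\delta^{-1}(1+h/\delta)\le2(\Lambda h\sigma^2)^{-1}\le2\Lambda^{d-1}(h/\sigma)^2 .
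\]
For large $d$, this determines the largest safe step size up to a factor $h^{-3/d}$ and a logarithm.
\end{remark}

\section{Discussion}

A constant step size is effective while the third derivatives of the kernel estimate are consistent. At smaller bandwidths the algorithm jumps over the fluctuations of the estimated projection, and its own ascent property converts them into motion toward the modes. Coupling the step size to the bandwidth therefore has a statistical purpose.

Our negative results concern prescribed starting points and iterations run to convergence. They do not exclude exceptional, data-dependent starting points that remain spread along the ridge. Nor do they exclude early stopping. By Lemma~\ref{lem:tube}(b), $O(\log n)$ constant steps bring the iterate within $O(h^2+\sigma\sqrt{\log n})$ of the ridge whenever this quantity tends to zero. It is the later iterations that destroy the coverage of the ridge.

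Two questions remain open. We do not know the exact exponent between $s_q$ and $6$ at which the collapse ceases in a fixed codimension. Finding it would require following the iterates after they revisit a kernel window. We also do not know whether Theorem~\ref{thm:small} holds for all $k\ge2$.

\appendix

\section{A Sphere That Collapses to a Point}\label{app:example}

Let $\mathbb S$ be the unit sphere of $\R^{k+1}\times\{0\}\subset\R^d$, and let $\cD$ be its closed $1/2$-neighborhood. Write $x=ru+x'$ with $r>0$, $u\in\mathbb S$ and $x'\in\{0\}\times\R^{d-k-1}$. Choose a smooth, compactly supported density $f$ such that, near $\cD$,
\[
p(x)=\log f(x)=\text{const}-\tfrac12(r-1)^2-\tfrac12\|x'\|^2+\tfrac14e_1^\top x .
\]
The Hessian has eigenvalue $-1+1/r$ on $T_u\mathbb S$ and eigenvalue $-1$ on its orthogonal complement, which is therefore $E_\perp(x)$. Thus $\xi(x)=(1+u_1/4)u-x$. Since $u$ is constant along $E_\perp$, we have $J=-I$ on $E_\perp$. Hence (A2) holds with $\eta=2/3$ and $\gamma=1$, and
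\[
\cR=\{(1+u_1/4)u:\ u\in\mathbb S\}.
\]
For every step size in $(0,1]$, the population algorithm sends $x$ to $(1+u_1/4)u$.

On $\cR$ we have $g=(e_1-u_1u)/4$. Its only zeros are the mode $\frac54e_1$ and the point $-\frac34e_1$, which minimizes $p$ on $\cR$. By Proposition~\ref{prop:drift}(a), every nonconstant solution of $\dot z=b_\alpha(z)$ tends to the mode. For $4<s<s_q$, Corollary~\ref{cor:collapse} shows that the output of the constant-step algorithm converges in probability to $\frac54e_1$ from every $x_0\in\cU$. When $k=1$, Theorem~\ref{thm:small} shows that the original algorithm instead returns $(1+u_1/4)u$ in the limit.

\section{Proofs}\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:geometry}}

\begin{proof}[Proof of Proposition~\ref{prop:drift}]
The derivative of $\cP$ at $H$ in a symmetric direction $Z$ is
\begin{equation}\label{eq:pidot}
\dot\Pi[Z]=-\sum_{j\le k<i}\frac{v_j^\top Zv_i}{\lambda_j-\lambda_i}\,(v_jv_i^\top+v_iv_j^\top).
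\end{equation}
Let $Z$ be centered with $\E\langle\Theta,Z\rangle^2=\nu((\tr\Theta)^2+2\|\Theta\|_F^2)$. The variables $v_j^\top Zv_i$, $j\le k<i$, are then uncorrelated with variance $\nu$. On $\cR$ we have $\Pi g=0$, so $\zeta=\dot\Pi[Z]g$ lies in $E_\perp$, and
\begin{equation}\label{eq:moments}
b_0=Q\,\E\big(\dot\Pi[Z]\zeta\big),\qquad\Gamma=\E\,\zeta\zeta^\top .
\end{equation}
These expressions do not depend on the choice of eigenvectors, and they are $C^1$ on $\cR$.

On the space of symmetric matrices with $S=\Pi S\Pi$, define
\[
\cL S=JS+SJ^\top+\alpha JSJ^\top,\qquad\text{so that}\qquad S+\alpha\cL S=(I+\alpha J)S(I+\alpha J)^\top .
\]
By \eqref{eq:contract}, $\|S+\alpha\cL S\|\le(1-\alpha\gamma)\|S\|$. Hence $\|\cL^{-1}\|\le1/\gamma$, and by continuity this holds also at $\alpha=0$. Summing the series in \eqref{eq:b} gives
\begin{equation}\label{eq:lyap}
S_\alpha=-\alpha\cL^{-1}\Gamma .
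\end{equation}
Since $Q$, $J$ and $\nabla\Pi$ are $C^1$, the field $b_\alpha$ is $C^1$ in $(\alpha,z)$. Also $\|S_\alpha\|\le C\alpha\|g\|^2$, which gives $\|b_\alpha\|\le C\|g\|$.

The range of $I-Q$ is $E_\perp$, which is orthogonal to $g$. Therefore $g^\top Q=g^\top$ and $g^\top b_0=\tr\Gamma$. For $y\in E_\perp$, the product rule gives $(\nabla_y\Pi)g=Jy-Hy$, so
\[
g^\top\cB(yy^\top)=\|Jy\|^2-y^\top HJy .
\]
Let $Y$ be centered with covariance $S_\alpha$ and independent of $\zeta$, and put $U=JY+\zeta$. Then $g^\top b_\alpha=\E\|U\|^2-\E\,Y^\top HU$. The vector $Y+\alpha U$ also has covariance $S_\alpha$, which implies $2\E\,Y^\top HU=-\alpha\E\,U^\top HU$. Consequently,
\[
g^\top b_\alpha=\E\,U^\top(I+\tfrac\alpha2H)U\ge\tfrac12\E\|U\|^2\ge\tfrac12\tr\Gamma\ge c\|g\|^2 .
\]
This proves (a).

By (a), $p$ is a strict Lyapunov function. The limit set of a solution is thus a connected subset of the finite critical set, and so is a single point. At a critical point, $J=\Pi H$. Hence $\lambda_{k+1}\le-\gamma$ and $T_z\cR=\mathrm{span}(v_1,\dots,v_k)$. As $S_\alpha=O(\|g\|^2)$, the linearization of $b_\alpha$ there has eigenvalues
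\[
\nu\lambda_j\sum_{i>k}(\lambda_j-\lambda_i)^{-2},\qquad j\le k,
\]
all of which are nonzero. If the point is not a mode, then $\lambda_1>0$, and its stable manifold has dimension less than $k$. It is therefore a null set in $\cR$, and it is the point itself when $k=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tube}]
The constants in this proof depend only on $p$, $k$ and $\cD$. Let $r_1$ be small, and choose $c_0$ so that $\|y_0\|\le r_1$. Suppose that $\|y_m\|\le r_1$. Then
\[
U_m=J(z_m)y_m+O(\|y_m\|^2+\epsilon),\qquad\Pi_m-\Pi(z_m)=O(\|y_m\|+\epsilon).
\]
The points $x_m$, $x_{m+1}$ and $x'=x_m+\alpha\Pi(z_m)U_m$ lie in a ball about $z_m$ of radius $C(\|y_m\|+\epsilon)$, and this ball is contained in $\cT$. We have $\pi(x')=z_m$ and $x_{m+1}-x'=\alpha\{\Pi_m-\Pi(z_m)\}U_m$. Integrating $\nabla\pi$ from $x'$ to $x_{m+1}$ gives \eqref{eq:dz}. In particular,
\begin{equation}\label{eq:dzbound}
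\|z_{m+1}-z_m\|\le C\alpha(\|y_m\|+\epsilon)^2 .
\end{equation}
It follows that $y_{m+1}=(I+\alpha J(z_m))y_m+O(\alpha\|y_m\|^2+\alpha\epsilon)$. By \eqref{eq:contract}, for small $r_1$,
\[
\|y_{m+1}\|\le(1-\alpha\gamma/4)\|y_m\|+C\alpha\epsilon\le r_1 .
\]
Induction proves (a) and (b).

Now sum \eqref{eq:dzbound}, using (b) and $\alpha m_0\epsilon^2\to0$. For $j\le m\le m_0$ we obtain
\begin{equation}\label{eq:cauchy}
\|x_m-x_j\|\le Ce^{-\alpha\gamma j/4}\|y_0\|+o(1).
\end{equation}
If $\alpha_*>0$, then for fixed $j$ the point $x_j$ converges to the $j$th population iterate. If $\alpha_*=0$, Gr\"onwall's inequality shows that $x_{\lfloor t/\alpha\rfloor}$ converges to the population flow at each fixed time $t$. Letting $j$ or $t$ tend to infinity in \eqref{eq:cauchy} shows that the population limit $z_*$ exists and that $x_{m_0}\to z_*$.

Finally, \eqref{eq:cauchy} with $j=0$ gives $\|x_m-z_0\|\le Cc_0\|g(z_0)\|+o(1)$ for $m\le m_0$. The field $g-\xi$ is Lipschitz near the ridge and equals $g(z_0)$ at $z_0$. The rest of (c) follows when $c_0$ is small.
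\end{proof}

\subsection{Proofs for Section~\ref{sec:resampled}}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Write $x=x_m$, and note that $(nh^d)^{-1/2}=\sigma h^2$. The variable $W_a$ is the centered Poisson sum of $\phi((x-X)/h)$, where $\phi=\sigma h^2D^aK_n$ satisfies $|\phi|\le1$. Hence
\[
\log\E e^{\pm W_a}=nh^d\int\big(e^{\pm\phi(u)}-1\mp\phi(u)\big)f(x-hu)\,du\le C .
\]
This gives the probability bound in (a), and it bounds all moments of $W_a$. The kernel $K_n$ is symmetric, its integral is $1+O(h^2)$, and $f\in C^4$. Therefore
\[
D^a\wt f=D^af+\sigma h^{2-|a|}W_a+O(h^2),\qquad|a|\le2 .
\]
Since $h\le\sigma$, a good step has $\nabla\wt p=g+O(h\sigma R)$ and $\nabla^2\wt p=H+\sigma Z_m+O(h\sigma R)$, for both choices of $p$. This proves (a).

Let $Z$ be the matrix defined like $Z_m$ but without truncation, so that $Z_m=Z$ on good steps. It is centered. By Plancherel's theorem and radial symmetry,
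\[
\int\langle\Theta,\nabla^2K\rangle^2=c_K\big((\tr\Theta)^2+2\|\Theta\|_F^2\big).
\]
The variance formula for Poisson sums then gives the second moments in (b) for $Z$. By the Cauchy--Schwarz inequality, truncation changes the first and second moments by $O(e^{-R/2})$. This proves (b).

For (c), we first bound the concentration of $Z$. If $\|\Theta\|_F\le1/h$, each summand of $\langle\Theta,Z\rangle$ has absolute value at most $C\sigma h\le1$. The formula for the characteristic function of a Poisson sum, together with $1-\cos t\ge t^2/4$ for $|t|\le1$, yields
\[
|\E e^{i\langle\Theta,Z\rangle}|\le\exp\big(-\tfrac14\E\langle\Theta,Z\rangle^2\big)\le e^{-c\|\Theta\|_F^2}.
\]
Esseen's inequality \cite{esseen} states that a random vector in $\R^{\bar d}$ falls in any given ball of radius $\rho$ with probability at most $C\rho^{\bar d}$ times the integral of the modulus of its characteristic function over $B_{1/\rho}(0)$. Thus
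\begin{equation}\label{eq:smallball}
\sup_{Z'}\PP(\|Z-Z'\|_F\le\rho)\le C\rho^{\bar d}\qquad\text{for }\rho\ge h .
\end{equation}

On the ball $\|Z\|_F\le CR$, define $\psi(Z)=\sigma^{-1}\Pi\,\cP(H+\sigma Z)g$, with $\Pi,H,g$ evaluated at $x$. Its derivative differs by $O(\sigma R)$ from the linear map $Z\mapsto\Pi\dot\Pi[Z]g$. By hypothesis, $|v_j^\top g|\ge c_1/\sqrt k$ for some $j\le k$. By \eqref{eq:pidot}, this linear map is bounded below on the $q$-dimensional space
\[
\mathcal V=\mathrm{span}\{v_jv_i^\top+v_iv_j^\top:\ i>k\}.
\]
Integrating the derivative along a segment gives
\[
\|\psi(Z)-\psi(Z')\|\ge c\|(Z-Z')_{\mathcal V}\|_F-C\|(Z-Z')_{\mathcal V^\perp}\|_F .
\]
Put $\rho=r/\sigma\ge h$. We may assume $\rho\le1$. On the event in (c), part (a) gives $\|\psi(Z)-\Pi w/\sigma\|\le2\rho$. Divide the possible $\mathcal V^\perp$ components into $C(R/\rho)^{\bar d-q}$ cells of diameter $\rho$. Over each cell, the matrices satisfying this inequality form a set of diameter at most $C\rho$. By \eqref{eq:smallball}, the total probability is at most $CR^{\bar d}\rho^q$.
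\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:average}]
Let $m\ge m_0$, and evaluate all coefficients at $z_m$. Put $Y_m=y_m/\sigma$ and $\zeta_m=\dot\Pi[Z_m]g$. Both lie in $E_\perp(z_m)$ and are $O(R)$. By Lemma~\ref{lem:step}(a) and $h\le\sigma$,
\[
\Pi_m-\Pi(z_m)=\sigma\big(\nabla_{Y_m}\Pi+\dot\Pi[Z_m]\big)+O(\sigma^2R^2),\qquad
U_m=\sigma(JY_m+\zeta_m)+O(\sigma^2R^2).
\]
Substituting in \eqref{eq:dz}, and in $y_{m+1}=y_m+\alpha U_m-(z_{m+1}-z_m)$, gives
\begin{align*}
z_{m+1}-z_m&=\delta\,Q\big(\nabla_{Y_m}\Pi+\dot\Pi[Z_m]\big)(JY_m+\zeta_m)+O(\delta\sigma R^3),\\
Y_{m+1}&=(I+\alpha J)Y_m+\alpha\zeta_m+O(\alpha\sigma R^2).
\end{align*}
We take conditional expectations, using Lemma~\ref{lem:step}(b) and \eqref{eq:moments}. Products of entries of $Y_m$ and $Z_m$ have conditional mean $O(Re^{-R/2})$. Hence, with $o(1)$ terms bounded by a deterministic null sequence,
\begin{align}
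\E_m(z_{m+1}-z_m)&=\delta\{b_0+\cB(Y_mY_m^\top)+o(1)\},\label{eq:meanz}\\
\E_m(Y_{m+1}Y_{m+1}^\top)-Y_mY_m^\top&=\alpha\{\cL(Y_mY_m^\top)+\alpha\Gamma+o(1)\}.\label{eq:meanY}
\end{align}

We remove $Y_m$ from \eqref{eq:meanz} with a corrector, following the perturbed test function method \cite{kushner}. Let
\[
\Xi(z,Y)=\cB_z\cL_z^{-1}\big(\Pi(z)YY^\top\Pi(z)\big),\qquad\Xi_m=\Xi(z_m,Y_m).
\]
The function $\Xi$ is quadratic in $Y$. It is Lipschitz in $z$ with constant $C\|Y\|^2$, uniformly in $\alpha$. Replacing $z_{m+1}$ by $z_m$ in $\Xi_{m+1}$ therefore costs $O(\delta R^4)=o(\alpha)$. By \eqref{eq:meanY} and \eqref{eq:lyap},
\[
\E_m(\Xi_{m+1}-\Xi_m)=\alpha\{\cB(Y_mY_m^\top)-\cB(S_\alpha)+o(1)\}.
\]
Also $\Xi_{m+1}-\Xi_m=O(\alpha R^2)$. Thus the increments of $z_m-\sigma^2\Xi_m$ are $O(\delta R^2)$, and their conditional means are $\delta\{b_{\alpha_*}(z_m)+o(1)\}$. By Doob's inequality, the maximum of the martingale part up to time $N$ has second moment $O(N\delta^2R^4)=o(1)$. Since $\sigma^2\Xi_m=o(1)$ and $z_{m_0}\to z_*$,
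\[
\max_{m_0\le m\le N}\Big\|z_m-z_*-\delta\sum_{j=m_0}^{m-1}b_{\alpha_*}(z_j)\Big\|\to0\quad\text{in probability}.
\]
The field $b_{\alpha_*}$ is Lipschitz on $\cR$, $m_0\delta\to0$, and $\|y_m\|\le C\sigma R$. The discrete Gr\"onwall inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:separate}]
Call step $m$ \emph{regular} if it is good and $\|g(x_m)-\xi(x_m)\|\ge c_1$. By Lemmas~\ref{lem:tube}(c), \ref{lem:step}(a) and \ref{lem:average}, we can choose $c_1>0$ so that all steps $m<N$ are regular with high probability.

We first exclude returns after many steps. Since $\wt g_m^\top U_m=\|U_m\|^2$, Taylor's formula and Lemma~\ref{lem:step}(a) give
\begin{equation}\label{eq:ascent}
p(x_{m+1})-p(x_m)\ge\alpha g(x_m)^\top U_m-\tfrac\alpha2\|U_m\|^2\ge\tfrac\alpha4\|U_m\|^2-C\delta h^2R^2 .
\end{equation}
Call a step \emph{short} if it is regular and $\|U_m\|\le\sigma R^{-\bar d-1}$. This radius exceeds $h$ by \eqref{eq:standing}. By Lemma~\ref{lem:step}(c), a step is short with conditional probability at most $C/R\le1/16$. A given block of $j$ consecutive steps therefore contains at least $j/2$ short steps with probability at most $2^j16^{-j/2}=2^{-j}$.

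Let $j_0=\lceil\ell^{4\bar d+7}(1+h/\delta)\rceil$. As $N2^{-j_0}\to0$, with high probability fewer than half of the steps are short in every block of length $j\ge j_0$ before time $N$. By \eqref{eq:ascent} and $R\le\ell^2$, the value of $p$ increases over each such block by at least
\[
j\delta\big(\tfrac18R^{-2\bar d-2}-Ch^2R^2\big)\ge\tfrac1{16}j\delta R^{-2\bar d-2}\ge\ell^2h .
\]
The values of $p$ at two points of $\cT$ within distance $2\ell h$ differ by at most $C\ell h$. So the endpoints of the block are more than $2\ell h$ apart.

There remain at most $M\min(M,j_0)$ pairs $i<m\le M$ with $m-i<j_0$. For such a pair, $x_i$ is known before step $m-1$. Apply Lemma~\ref{lem:step}(c) with $w=(x_i-x_{m-1})/\alpha$ and $r=2\ell h/\alpha$. It shows that step $m-1$ is regular and $\|x_m-x_i\|\le2\ell h$ with probability at most $CR^{\bar d}(2\ell/\Lambda)^q$. A union bound finishes the proof.
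\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Let $E$ be the event that the first $M$ steps of \eqref{eq:chain} are good and that the path is separated and belongs to $\mathcal A_n$. It has high probability for the resampled chain.

\emph{Step 1: one Poisson sample.} Run \eqref{eq:chain} with the same Poisson process $\mathcal N$ at every step. Step $m$ reads $\mathcal N$ only in $B_{\ell h}(x_m)$, and this ball is determined by what was read before. By induction, given the points read so far, $\mathcal N$ is a Poisson process of intensity $nf$ outside the balls already read. While the path is separated, the new ball is disjoint from these balls, so the next step has the same conditional law as in the resampled chain. Hence $E$ has the same probability in both models.

\emph{Step 2: a sample of size $n$.} The iterates stay in $\cT$, so $E$ depends only on $\mathcal N\cap\cD$. The density is positive near $\cD$. Therefore the number of points outside $\cD$ is an independent Poisson variable with mean at least $cn$, whose atoms have mass at most $Cn^{-1/2}$. Since $\PP(|\mathcal N|=n)\ge cn^{-1/2}$,
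\[
\PP(E^c\mid|\mathcal N|=n)\le C\,\PP(E^c)\to0 .
\]
Given $|\mathcal N|=n$, the points form an independent sample from $f$. On $E$, the iteration \eqref{eq:chain} is \eqref{eq:scms} with kernel $K_n$. This proves the lemma when $K$ has compact support.

\emph{Step 3: a deformation for the Gaussian kernel.} We use a deformation in the spirit of Moser \cite{moser}. Call a quantity \emph{negligible} if it is uniformly $O(n^{-C})$ for every $C$. The function $K-K_n$ and its derivatives of any fixed order are negligible. For $0\le t\le1$ and $\omega=(X_1,\dots,X_n)\in\R^{nd}$, put
\[
K^t=K_n+t(K-K_n),\qquad F_t(x,\omega)=\Big(\sum_{i=1}^n(D^aK^t)\Big(\frac{x-X_i}h\Big)\Big)_{|a|\le2}.
\]
The \emph{record} of a run with kernel $K^t$ is $\theta=(\theta_0,\dots,\theta_{M-1})$, where $\theta_m=F_t(x_m,\omega)$. We work on the open set of records for which all estimated densities and eigengaps are positive. It contains the record of every run in $E$. On this set, $x_m=x_m(\theta)$ is a smooth function of $\theta_0,\dots,\theta_{m-1}$. Define
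\[
\Psi_t(\theta,\omega)=\big(F_t(x_m(\theta),\omega)\big)_{m<M},\qquad A_t=\partial_\omega\Psi_t .
\]
The record $\theta^t(\omega)$ is the unique solution of the triangular system $\theta=\Psi_t(\theta,\omega)$. It is smooth on an open set of pairs $(t,\omega)$. Wherever the inverse exists, let
\begin{equation}\label{eq:velocity}
w_t(\theta,\omega)=-A_0^\top(A_tA_0^\top)^{-1}\partial_t\Psi_t,\qquad\text{so that}\qquad A_tw_t+\partial_t\Psi_t=0 .
\end{equation}

We check that this inverse is bounded. For a unit vector $(c_a)_{|a|\le2}$, the function $\sum_ac_aD^aK$ is a nonzero polynomial times $K$, so it is not constant on $B_1(0)$. By compactness, there is $\kappa>0$ such that each of these functions has a gradient of norm at least $\kappa$ on some ball of radius $2\kappa$ inside $B_2(0)$. Add to $E$ the requirement that every ball of radius $\kappa h$ in $\cD$ contain a sample point. By a grid argument, this fails with probability at most $Ch^{-d}e^{-cnh^d}\to0$.

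Fix $\omega_0\in E$ and $\theta=\theta^0(\omega_0)$, and let $\|\omega-\omega_0\|\le\kappa h$. Separation makes $A_0A_0^\top$ block diagonal. By the choice of $\kappa$, each block has smallest eigenvalue at least $\kappa^2$. The matrix $A_0$ and its $\omega$-derivative are bounded by powers of $n$. The quantities $A_t-A_0$ and $\partial_t\Psi_t$ are negligible, as are their $\omega$-derivatives. Hence $A_tA_0^\top$ has a bounded inverse, and $w_t$ and $\partial_\omega w_t$ are negligible.

The solution of $\dot\omega_t=w_t(\theta,\omega_t)$ therefore exists on $[0,1]$ and moves a negligible distance. By \eqref{eq:velocity}, $\Psi_t(\theta,\omega_t)=\theta$, that is, $\theta^t(\omega_t)=\theta$. So the Gaussian run on $\omega_1$ has exactly the same path as the truncated run on $\omega_0$.

\emph{Step 4: the deformation nearly preserves probability.} The curves $\omega_t$ are integral curves of the single smooth field $V_t(\omega)=w_t(\theta^t(\omega),\omega)$. Its time-one map $G$ is a diffeomorphism from an open set containing $E$ onto its image. Let $L=\partial_\theta\Psi_t$, which is strictly block lower triangular. Then $\partial_\omega\theta^t=(I-L)^{-1}A_t$, and
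\[
\operatorname{div}V_t=\tr\partial_\omega w_t+\tr\big((I-L)^{-1}A_t\,\partial_\theta w_t\big).
\]
Although $(I-L)^{-1}$ may be exponentially large, the second trace is zero. Indeed, the $m$th block rows of $A_t$ and $\partial_t\Psi_t$ do not depend on $\theta_j$ for $j\ge m$. Differentiating the identity in \eqref{eq:velocity} with respect to these $\theta_j$ shows that $A_t\partial_\theta w_t$ is strictly block lower triangular. Its product with the block lower triangular matrix $(I-L)^{-1}$ has zero diagonal.

Thus $\operatorname{div}V_t$ is negligible along our curves, and Liouville's formula gives $\det\nabla G=1+o(1)$ uniformly on $E$. Because of the factor $A_0^\top$ in \eqref{eq:velocity}, only sample points in the balls $B_{\ell h}(x_m)$ move. The function $\log f$ is uniformly Lipschitz near these balls, so $\prod_if(X_i)$ changes by a factor $1+o(1)$. A change of variables gives $\PP(G(E))=(1+o(1))\PP(E)\to1$. On $G(E)$, the Gaussian path belongs to $\mathcal A_n$.
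\end{proof}

\subsection{Proofs for Section~\ref{sec:collapse}}

\begin{proof}[Proof of Theorem~\ref{thm:slide}]
Condition \eqref{eq:large} gives $\sigma/h\ge\Lambda\ge n^{\beta/q}$, so \eqref{eq:standing} holds. With $M=N$, the bound in Lemma~\ref{lem:separate} is $O(\ell^Cn^{-\beta})+o(1)$. Fix $\rho>0$. Let $\mathcal A_n$ be the set of separated paths with $\|x_{\lfloor t/\delta\rfloor}-z(t)\|\le\rho$ for all $t\in[t_0,T]$. By Lemma~\ref{lem:average}, the resampled path lies in $\mathcal A_n$ with high probability. By Lemma~\ref{lem:transfer}, so does the path of \eqref{eq:scms}. This proves \eqref{eq:limit}. Separation of consecutive iterates gives $\|\wh\xi(\wh x_m)\|>2\ell h/\alpha>h$ for all $m<N$.
\end{proof}

The remaining proofs use the standard uniform bounds for kernel estimators (compare \cite{gine}). Suppose that $\sigma^2\log n\to0$, and put $\bar\epsilon=h^2+\sigma\sqrt{\log n}$. With high probability,
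\begin{equation}\label{eq:uniform}
\max_{|a|\le2}\sup_\cD|D^a(\wh p-p)|\le C\bar\epsilon,\qquad\max_{|a|=3}\sup_\cD|D^a(\wh p-p)|\le C\bar\epsilon/h .
\end{equation}
For $p=f$, the bias is $O(h^2)$ when $|a|\le2$ and $O(h)$ when $|a|=3$. Since $D^aK$ is bounded and Lipschitz, Bernstein's inequality on a grid of polynomial size bounds the stochastic term by $C(\log n/(nh^{d+2|a|}))^{1/2}$. The case $p=\log f$ follows from the chain rule. On the event \eqref{eq:uniform}, Lemma~\ref{lem:tube} applies to $(\wh x_m)$ with $\epsilon=C\bar\epsilon$.

\begin{proof}[Proof of Corollary~\ref{cor:collapse}]
Decrease $\rho$ so that $B=B_\rho(z_\infty)\subset\cT$ and $\max_{\partial B}p<p(z_\infty)$. Choose $T$ such that $z(T)$ is interior to $B$ and $p(z(T))>\max_{\partial B}p$. By Theorem~\ref{thm:slide} and \eqref{eq:uniform}, with high probability $\wh x_{\lfloor T/\delta\rfloor}$ is a point of $B$ where $\wh p>\max_{\partial B}\wh p$, and $\alpha\|\nabla^2\wh p\|\le1$ on $B$. As long as the segment from $x$ remains in $B$,
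\[
\wh p(x+t\wh\xi(x))\ge\wh p(x)+\tfrac t2\|\wh\xi(x)\|^2,\qquad0\le t\le\alpha .
\]
No later segment of the path can therefore reach $\partial B$. Since $\wh p$ is bounded on $B$, we also have $\wh\xi(\wh x_m)\to0$, so the stopping rule is eventually met. By Theorem~\ref{thm:slide}, this does not happen at any $m\le T/\delta$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:cost}}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
(a) We have $\sigma^{-2}\asymp n^{\kappa_1}$ and $\sigma/h\asymp n^{\kappa_2}$, where $\kappa_1=(s-4)/(d+s)$ and $\kappa_2=(6-s)/(2d+2s)$. Take $0<c<\min(\beta,\kappa_1,\kappa_2/4)$ and $M=\lceil n^c\rceil$. By passing to subsequences, we may assume that $\alpha$ converges and that one of the following cases holds for all $n$.

Suppose first that $\alpha\le n^{-2c}$. On the event \eqref{eq:uniform}, the first $M$ steps have total length $O(n^{-c})$. Hence $\|\wh\xi(\wh x_m)\|\ge\|\xi(x_0)\|/2>0$ for all $m<M$, and so $m^*\ge M$.

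Suppose next that $\alpha>n^{-2c}$. Then \eqref{eq:standing} holds and $M\le1/\delta$. By Lemma~\ref{lem:separate} with $T=1$, the resampled path fails to be separated with probability at most $\ell^Cn^{4c-\kappa_2}+o(1)\to0$. As in the proof of that lemma, all its steps are regular with high probability. Apply Lemma~\ref{lem:step}(c) with $w=0$ and $r=\max(n^{-\beta}\sigma,h)$. The probability that some regular step $m<M$ has $\|U_m\|\le n^{-\beta}\sigma$ is at most $\ell^Cn^c\max(n^{-\beta},n^{-\kappa_2})\to0$. Lemma~\ref{lem:transfer}, applied to the set of paths whose steps are all longer than $\alpha n^{-\beta}\sigma$, gives $m^*\ge M$ with high probability.

(b) Here $\bar\epsilon/h\to0$, so $\wh J\to J$ uniformly on the event \eqref{eq:uniform}. Put $U_m=\wh\xi(\wh x_m)$. Then $U_{m+1}=(I+\alpha\bar J)U_m$, where $\bar J$ is the mean of $\wh J$ over $[\wh x_m,\wh x_{m+1}]$. With $r_1$ as in the proof of Lemma~\ref{lem:tube},
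\[
\|\bar J-J(z_m)\|\le Cr_1+o(1),\qquad\|(I-\Pi(z_m))U_m\|\le(Cr_1+o(1))\|U_m\| .
\]
For small $r_1$, (A2) gives $U_m^\top\bar JU_m\le-\frac\gamma2\|U_m\|^2$. For small $\alpha_0$, it follows that $\|U_{m+1}\|^2\le(1-\alpha\gamma/2)\|U_m\|^2$. Hence $m^*\le C\log n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
We use the classical fact that a point where $g$ is an eigenvector of $H$ is a critical point of $\|g\|$ on a level set of $p$ \cite{hoffman}. Work on the event \eqref{eq:uniform}, and apply Lemma~\ref{lem:tube} to $(\wh x_m)$. Since $\bar\epsilon\ge n^{-1/2}$, we have $m_0\le\alpha^{-1}\log^2n$. Put $\bar z=z_{m_0}$, which tends to $z_*$, and define
\[
\lambda=\lambda_1(\bar z),\qquad V=\tfrac12\|g\|^2-\lambda p,\qquad\wh V=\tfrac12\|\wh g\|^2-\lambda\wh p .
\]
Because $k=1$, the vector $g(\bar z)$ is a multiple of $v_1$. Hence $\nabla V(\bar z)=(H-\lambda I)g=0$.

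On a small ball $B_\rho(\bar z)$ of fixed radius,
\[
\nabla\wh V^\top\wh\xi=\wh\xi^\top(\wh H-\lambda I)\wh\xi\le-\tfrac\eta2\|\wh\xi\|^2 .
\]
Moreover, $\alpha\|\nabla^2\wh V\|\le C\alpha_0+O(\alpha\bar\epsilon/h)$, where $C$ depends only on $p$ and $\cD$. The last term tends to zero because $\Lambda^2\log n\to0$. For small $\alpha_0$, each step within the ball therefore decreases $\wh V$ by at least $\frac\eta4\alpha\|\wh\xi\|^2$, while it changes $\wh p$ by at most $2\alpha\|\wh\xi\|^2$. If $\wh x_{m_0},\dots,\wh x_m\in B_\rho(\bar z)$, summing gives
\[
|\wh p(\wh x_m)-\wh p(\wh x_{m_0})|\le\tfrac8\eta\big(\wh V(\wh x_{m_0})-\wh V(\wh x_m)\big).
\]
By \eqref{eq:uniform}, Lemma~\ref{lem:tube}(b) and $\nabla V(\bar z)=0$, this implies
\[
|p(z_m)-p(\bar z)|\le C\|z_m-\bar z\|^2+C\bar\epsilon .
\]
The curve $\cR$ is uniformly transversal to $E_\perp(\bar z)=g(\bar z)^\perp$, and $\|g(\bar z)\|\ge\|g(z_*)\|/2$. The left side is thus at least $c\|z_m-\bar z\|-C\|z_m-\bar z\|^2$. For small $\rho$, we conclude that $\|z_m-\bar z\|\le C\bar\epsilon$. By Lemma~\ref{lem:tube}(b), both $y_m$ and the next step are $O(\bar\epsilon)$, so $\wh x_{m+1}\in B_\rho(\bar z)$. By induction, $\|\wh x_m-\bar z\|\le C\bar\epsilon$ for every $m\ge m_0$, which proves the first assertion.

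For the original algorithm, $\alpha=h^2$ and $\Lambda=h\sigma$, so $\sigma^2\log n\to0$ implies $\Lambda^2\log n\to0$.
\end{proof}

\end{document}
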